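\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\eps}{\varepsilon}

\title{Reducing nondeterministic Turing machines to the travelling salesman problem with linearly many cities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computation of $T$ steps on a nondeterministic multitape Turing machine can be converted, by way of satisfiability, to an instance of the Hamiltonian cycle problem with $O(T\log T)$ vertices. We give a direct conversion that needs only $O(T\log\log T)$ vertices. For the metric travelling salesman problem we remove the overhead altogether: $O(T)$ cities and polynomially bounded integer distances suffice. Here the machine is fixed and $T$ is at least the length of the input. The saving is in the number of vertices, and the underlying graphs have maximum degree $O(T^\eps)$, for any fixed $\eps>0$, rather than bounded degree. Each instance is obtained from a blank instance by deleting one edge per input bit, and an accepting computation can be read from any solution. Among conversions in which each edge is controlled by at most one input bit, the linear bound cannot be improved in general.
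\end{abstract}

\section{Introduction}\label{sec-intro}

The \emph{Hamiltonian cycle problem} (HCP) asks whether a graph has a cycle through all of its vertices. The \emph{travelling salesman problem} (TSP) asks whether a set of cities, with given distances, has a tour no longer than a given bound. Both are NP-complete \cite{karp}, so a solver for either can be applied to any problem in NP. The cost of doing so depends on the size of the converted instance, which is usually measured in vertices or cities.

Haythorpe \cite{sudoku} converted Sudoku with $N$ symbols to HCP with $O(N^3)$ vertices. He observed that HCP often yields small instances, and placed his construction within a wider question: which NP-complete problems make the best targets for reductions? Reductions of linear size have been collected one problem at a time \cite{dewdney,creignou,cubic,splitting,karp21}. In this manuscript the question is taken up for all problems at once. If a problem can be solved in $T$ steps by a nondeterministic multitape Turing machine, how many vertices are needed to express it?

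The classical answer is $O(T\log T)$. Pippenger and Fischer \cite{pf}, building on Hennie and Stearns \cite{hs}, simulated $T$ steps by a circuit of that size. The circuit becomes a formula of proportional size \cite{schnorr,cook}, and standard gadgets turn the formula into a graph. Grandjean \cite{grandjean} obtained linear reductions from nondeterministic linear time to a problem about automata, but for HCP and TSP we know of no general bound below $T\log T$. Our main result is the following.

\begin{theorem}\label{thm-main}
Fix a nondeterministic multitape Turing machine $M$ and a number $\eps>0$. Given $n$ and $T\ge\max(n,4)$, one can construct, in time polynomial in $T$, an undirected graph $G$ with integer edge weights, maximum degree $O(T^\eps)$, and marked edges $e_{i,0},e_{i,1}$ for $1\le i\le n$, with the following property. For $x\in\{0,1\}^n$, let $G(x)$ be obtained by deleting the edges $e_{i,1-x_i}$. Then $G(x)$ has a Hamiltonian cycle of weight at most $0$ if and only if $M$ accepts $x$ within $T$ steps. Either one of the following can be arranged.
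\begin{enumerate}
\item[(a)] All weights are zero, and $G$ has $O(T\log\log T)$ vertices.
\item[(b)] All weights have absolute value $O(T^\eps)$, and $G$ has $O(T)$ vertices.
\end{enumerate}
The implied constants depend only on $M$ and $\eps$.
\end{theorem}

Part (a) is a reduction to HCP. Part (b) gives a linear form of the Cook--Levin theorem for TSP.

\begin{corollary}\label{cor-tsp}
With $M$, $\eps$, $n$ and $T$ as above, the question whether $M$ accepts $x$ within $T$ steps reduces, in time polynomial in $T$, to symmetric TSP with $O(T)$ cities and positive integer distances $O(T^{1+\eps})$ that satisfy the triangle inequality.
\end{corollary}

For example, the longest common subsequence problem for many words over a fixed alphabet is NP-complete \cite{maier}. A machine can guess the subsequence and check it in linear time, so words of total length $n$ give a TSP instance with $O(n)$ cities. In Section \ref{sec-lower} we show that some linear-time languages need $\Omega(n)$ vertices, whatever the weights, if each edge is controlled by at most one input bit. So (b) is optimal for conversions of its kind.

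These results concern vertices, and do not improve on $O(T\log T)$ for the number of edges. For Sudoku itself, checking the grid by merge sort leads to $O(N^2\log^2N)$ cities, but sorting networks give that bound as well.

The difficulty in simulating a tape is that the moment at which a written symbol is next read depends on the computation. A circuit uses $\log T$ layers of switches to deliver each symbol. We send the symbol along a single edge, chosen from many, and use an extremal property of nested brackets to show that only the correct edges can be chosen. The extreme value is itself found by a computation, but one that is shorter by a constant factor, so the construction can be applied to it in turn.

Several ingredients are borrowed. Our three-vertex gadget is the one in \cite{sudoku}, and it plays the role of the exclusive-or gadget of \cite{gjt}. That concave costs favour nested pairings is well known in optimal transport \cite{mccann}. Excluding unwanted edges by convexity in an extra coordinate follows Behrend \cite{behrend} and Ruzsa and Szemer\'edi \cite{rs}, whose ideas were applied to the size of reductions in \cite{dvm}. We also use the division of a computation into blocks \cite{hpv}, heavy paths \cite{st}, and, for the lower bound, the rank method of \cite{cutcount,bckn}.

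\section{Conversion to HCP}\label{sec-conversion}

We describe all constraints in an intermediate form that converts to HCP with a constant number of vertices per element.

\begin{definition}
A \emph{system} is a bipartite graph $H=(U,V,E)$ with an integer weight on each edge and a label on each vertex. A label is a Boolean variable, a negated variable, or the constant \emph{true}. Some variables are declared \emph{external}, and the others are \emph{internal}. Under an assignment to the variables, a vertex is \emph{active} if its label is true. A \emph{solution} is an assignment together with a perfect matching of the subgraph induced by the active vertices. Its weight is the weight of the matching.

The system \emph{defines} a set $R$ of assignments to the external variables if every solution has nonnegative weight, and an assignment extends to a solution of weight $0$ exactly when it lies in $R$.
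\end{definition}

The \emph{size} of a system is its number of vertices plus its number of variables. Edges are not counted. Its \emph{degree} is the maximum degree of $H$, and its \emph{largest weight} is the largest absolute value of a weight. It is \emph{unweighted} if all weights are zero.

Systems can be combined in three ways.
\begin{enumerate}
\item The disjoint union of several graphs, sharing only external variables, defines the conjunction of the constraints that they define. The sizes at most add, while the degree and the largest weight are the maxima over the parts.
\item Declaring an external variable to be internal quantifies it existentially.
\item A Boolean circuit of size $s$ can be imposed by an unweighted system of size $O(s)$ and bounded degree.
\end{enumerate}
For the third point, a star whose centre is labelled \emph{true} says that exactly one of its leaves is active. For a gate $c=\varphi(a,b)$, take new variables $y_{00},y_{01},y_{10},y_{11}$ and use four stars, with leaves labelled by
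\[
\{y_{00},y_{01},y_{10},y_{11}\},\quad \{\neg a,y_{10},y_{11}\},\quad \{\neg b,y_{01},y_{11}\},\quad \{\neg c\}\cup\{y_{\alpha\beta}:\varphi(\alpha,\beta)=1\}.
\]
We say that a set \emph{decomposes into} some constraints if it is obtained from their conjunction by quantifying variables existentially.

We now convert a system to a directed graph $D$. Treat the constant \emph{true} as one more external variable, which will always be set true. For each variable $z$, add to $H$ an isolated edge of weight $0$ with both ends labelled $z$. For a vertex $w$ of $H$, let $\lambda(w)$ be its label if $w\in U$, and the negation of its label if $w\in V$. Because of the added edges, every literal occurs as some $\lambda(w)$.

Call the variables and the vertices of $H$ \emph{stations}, and arrange them in any cyclic order. The vertices of $D$ are as follows.
\begin{itemize}
\item Station vertices: one vertex $s_\sigma$ for each station $\sigma$. We write $s'_\sigma$ for the vertex of the next station.
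\item Target vertices: one vertex $q_v$ for each $v\in V$.
\item Triples: three vertices $t_{w1},t_{w2},t_{w3}$ for each $w\in U\cup V$.
\end{itemize}
The intended cycle visits the stations in order. At a variable, it chooses a literal and runs forwards through the triples of that literal. At a vertex $w$ of $H$, it runs backwards through the triple of $w$ if that triple is still free, and otherwise visits a target vertex. The arcs are as follows.
\begin{itemize}
\item $(t_{w1},t_{w2})$, $(t_{w2},t_{w1})$, $(t_{w2},t_{w3})$ and $(t_{w3},t_{w2})$ for all $w$.
\item $(s_w,t_{w3})$ and $(t_{w1},s'_w)$ for all $w$.
\item For each literal $\ell$ of a variable $z$, let $w_1,\dots,w_k$ be the vertices with $\lambda(w)=\ell$. The \emph{chain} of $\ell$ consists of $(s_z,t_{w_11})$, the arcs $(t_{w_i3},t_{w_{i+1}1})$ for $i<k$, and $(t_{w_k3},s'_z)$.
\item $(s_u,q_v)$ and $(q_v,s'_u)$ for each edge $uv$ of $H$, where $u\in U$ and $v\in V$.
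\item $(s_v,q_v)$ and $(q_v,s'_v)$ for each $v\in V$.
\end{itemize}
The arc $(s_u,q_v)$ has the weight of $uv$, and all other arcs have weight $0$. For an assignment $x$ to the external variables, let $D(x)$ be obtained by deleting the first arc in the chain of each external literal that $x$ makes false.

\section{Detailed explanation}\label{sec-explanation}

\begin{theorem}\label{thm-conversion}
Every Hamiltonian cycle of $D(x)$ gives a solution of the system that extends $x$ and has the same weight, and every such solution gives a Hamiltonian cycle of the same weight.
\end{theorem}

\begin{proof}
Consider a Hamiltonian cycle. The only neighbours of $t_{w2}$ are $t_{w1}$ and $t_{w3}$, so each triple is traversed either forwards or backwards. A forward traversal must use both chain arcs at the triple. A backward traversal uses neither of them, and must be entered from $s_w$. Hence each chain is used entirely or not at all. The only arcs leaving $s_z$ begin the two chains of $z$, so exactly one of these is used. Declare its literal true. The resulting assignment extends $x$.

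The arc $(s_w,t_{w3})$ is now used exactly when $\lambda(w)$ is false. So the cycle passes from $s_w$ to a target vertex exactly when $w$ is an active vertex of $U$ or an inactive vertex of $V$. In the second case the target is $q_w$. Every target vertex is entered once, so the arcs $(s_u,q_v)$ in the cycle form a perfect matching of the active vertices. These arcs carry all of the weight.

Conversely, take a solution and visit the stations in order. At a variable, follow the chain of its true literal. At a vertex $w$ with $\lambda(w)$ false, go backwards through its triple. At an active $u\in U$ matched to $v$, go through $q_v$. At an inactive $v\in V$, go through $q_v$. Each passage ends at the next station, and every vertex is visited once.
\end{proof}

To make the graph undirected we use Karp's conversion \cite{karp}. Each vertex becomes a path on three vertices, with edges of weight $0$. Each arc becomes an edge of the same weight, from the last vertex of one path to the first vertex of another. Hamiltonian cycles and their weights are preserved. Thus a system of size $s$ and degree $d\ge1$ gives an undirected graph with $O(s)$ vertices, maximum degree $O(d)$, and the same largest weight. It remains to find small systems.

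\section{Handling the tapes}\label{sec-tapes}

A \emph{history} of length $m$ and width $g$ is a sequence of $m$ \emph{slots}. Each slot has a type, which is \emph{push}, \emph{pop} or \emph{idle} and is stored in two bits, and holds a string of $g$ bits called its \emph{page}. The history is \emph{valid} if, when it is performed on an initially empty stack, each pop finds its own page on top and the stack ends empty. Idle slots are ignored. Let $\Val(m,g)$ be the set of valid histories.

The \emph{shape} of a history is its sequence of types. It is \emph{balanced} if the pushes and pops form a correct sequence of brackets. In that case each push has a pop as its \emph{partner}. A history is valid exactly when its shape is balanced and partners hold equal pages.

\begin{lemma}\label{lem-machine}
For each machine $M$ there is a constant $a$ such that, for $T\ge n$, the set of $x\in\{0,1\}^n$ accepted within $T$ steps decomposes into a circuit of size $O(T)$ and at most $a$ constraints $\Val(aT,1)$.
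\end{lemma}

\begin{proof}
Represent each tape by the scanned symbol and two stacks, holding the cells to its left and to its right. Each history begins by pushing $T$ blank symbols and then the initial contents of its stack. In a step of $M$, a head that moves pushes the symbol it writes onto one stack and pops its next symbol from the other. After acceptance, all slots are idle until step $T$. Each history ends with enough slots, each a pop or idle, to empty the stack. A symbol takes a constant number of slots of width $1$.

Guess the histories, and the state, scanned symbols and transition at every step. A circuit of constant size per step checks that these agree with each other and with $M$. The guesses describe a true computation precisely when, in addition, all the histories are valid.
\end{proof}

For slots $i,j$ put $c(i,j)=(|j-i|+1)^2$. For a balanced shape, let $F$ be the sum of $c(i,j)$ over all pairs of partners. Note that $F\le m^3$.

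\begin{lemma}\label{lem-nest}
Fix a balanced shape. Let $y_{ij}$ be nonnegative integers, indexed by pushes $i$ and pops $j$ with $i<j$, whose sum at every push and at every pop is $g$. Then $\sum c(i,j)y_{ij}\le gF$, with equality if and only if $y_{ij}=0$ whenever $i$ and $j$ are not partners.
\end{lemma}

\begin{proof}
Let $y$ maximise the sum. Suppose that $y_{ij}$ and $y_{i'j'}$ are positive with $i<i'<j<j'$. Moving one unit from each of them to $y_{ij'}$ and $y_{i'j}$ increases the sum by $2(i'-i)(j'-j)$, which is impossible.

Now choose a push $i'$ and a later pop $j$ with only idle slots between them. If $y_{i'j}<g$, then $y_{ij}>0$ for some $i<i'$ and $y_{i'j'}>0$ for some $j'>j$, which was just excluded. So $y_{i'j}=g$. Make these two slots idle and repeat. It follows that the only maximiser puts $g$ on each pair of partners.
\end{proof}

When the pages are wide, this lemma can be used without any weights, because $c(i,j)$ can be recorded as a displacement within the page.

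\begin{lemma}\label{lem-wide}
There is an absolute constant $C\ge1$ such that $\Val(k,g)$ is defined by an unweighted system of size $O(kg+k^C)$ and degree $O(k)$.
\end{lemma}

\begin{proof}
A circuit of size polynomial in $k$ checks that the shape is balanced. For each slot $i$ that is not idle, it also computes $c_i=c(i,j)\le k^2$, where $j$ is the partner of $i$.

We use four layers $t=0,1,2,3$, with multipliers $(o_0,o_1,o_2,o_3)=(0,1,-1,0)$. Layer $t$ has a \emph{cell} $(t,i,h)$ for each slot $i$ and each integer $h$ with $-k^2\le h<g+k^2$. Every cell holds one bit. A cell is \emph{live} if
\[
0\le h-o_tc_i<g
\]
and slot $i$ is a push (for $t$ even) or a pop (for $t$ odd). In layers $0$ and $3$, the cells with $0\le h<g$ hold the page of slot $i$. The bits in layers $1$ and $2$ are internal variables. For all but $O(k^2)$ values of $h$, whether a cell is live depends only on the type of its slot. So all of these conditions are computed by a circuit of size $O(kg+k^C)$, for a suitable $C$.

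For each $t=1,2,3$ add a bipartite graph between layers $t-1$ and $t$. It has two vertices for each cell of these layers, one for each bit $b$. Such a vertex is active when its cell is live and holds $b$. Join vertices of $(t-1,i,h)$ and $(t,j,h')$ if they have the same $b$, the slot in the even layer precedes the slot in the odd layer, and
\begin{equation}\label{eq-edge}
h'-h=(o_t-o_{t-1})\,c(i,j).
\end{equation}
Each vertex has at most one neighbour in each slot, so its degree is at most $k$.

Consider a perfect matching of the active vertices in this graph. It matches the live cells of the two layers. If there are $P$ pairs of partners, the sum of $h$ over the live cells of layer $t$ is $P\binom g2+o_tgF$. Summing \eqref{eq-edge} over the matching and dividing by $o_t-o_{t-1}\ne0$ shows that the values $c(i,j)$ of its edges add up to $gF$. By Lemma \ref{lem-nest}, every edge of the matching joins partners. For partners, \eqref{eq-edge} says that $h'-o_tc_j=h-o_{t-1}c_i$. Hence the $g$ live bits of each slot are copied, in order, to the live cells of its partner in the next layer.

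After three such steps, the page of each push has been equated with the page of its partner, so the history is valid. Conversely, for a valid history these copies provide the three matchings.
\end{proof}

The next lemma trades a long history for a shorter and wider one, together with some short ones.

\begin{lemma}\label{lem-paging}
Let $r\ge2$ and $p=\lceil m/r^2\rceil$. Then $\Val(m,g)$ decomposes into a circuit of size $O(pr^2g)$, $p$ \emph{local} constraints $\Val(5r^2,g)$, and one \emph{coarse} constraint $\Val(p(r+1),rg)$.
\end{lemma}

\begin{proof}
Pad the history with idle slots and cut it into phases $w_1,\dots,w_p$ of length $r^2$. Stacks are written as lists from bottom to top, and a coarse page is regarded as a list of $r$ ordinary pages.

Guess a coarse history $u_1\cdots u_p$, where each $u_i$ has $r+1$ slots, and check that within $u_i$ no push precedes a pop. Let $P_i$ be the list of ordinary pages that $u_i$ removes from the stack, and $Q_i$ the list that it adds. Also guess lists $R_1,\dots,R_{p-1}$ of fewer than $r$ ordinary pages, each stored as $r-1$ pages with a flag to mark those present. Let $R_0$ and $R_p$ be empty. The $i$th local history pushes the list $P_iR_{i-1}$, performs $w_i$, and then pops the list $Q_iR_i$ from its top.

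Each slot of $u_i$ is allotted $r$ slots at the start of the local history and $r$ slots at the end, which are idle when not needed. So the local history is obtained by fixed wiring and a few gates per slot. It has $2r(r+1)+2(r-1)+r^2\le5r^2$ slots, and we pad it to $5r^2$. It is valid exactly when $w_i$ can be performed on the stack $P_iR_{i-1}$ and turns it into $Q_iR_i$.

Suppose that the coarse and local histories are all valid. By induction on $i$, the phases $w_1,\dots,w_i$ can be performed, and they leave the coarse stack after $u_1\cdots u_i$ followed by $R_i$. So the original history is valid.

Conversely, suppose that it is valid. After each phase, group the stack into coarse pages from the bottom, and let $R_i$ be the remainder. Let $h_0$, $h_{\min}$ and $h_1$ be the initial, least and final heights of the stack during phase $i$. Let $u_i$ pop down to $\lfloor h_{\min}/r\rfloor$ coarse pages and then push up to $\lfloor h_1/r\rfloor$. Since $(h_0-h_{\min})+(h_1-h_{\min})\le r^2$, the number of slots required is
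\[
\lfloor h_0/r\rfloor+\lfloor h_1/r\rfloor-2\lfloor h_{\min}/r\rfloor<r+2 .
\]
With these choices all the histories are valid.
\end{proof}

\section{Size of the blank instance}\label{sec-blank}

Logarithms are to base $2$.

\begin{proposition}\label{prop-unweighted}
Fix $\eps>0$ and put $L=mg$. Then $\Val(m,g)$ is defined by an unweighted system of degree $O(L^\eps)$ and size
\[
O\!\left(L\Bigl(1+\log\frac{\log 2L}{\log 2g}\Bigr)\right).
\]
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $3\delta\le\min(\eps,1/C)$, and start with $(m_0,g_0)=(m,g)$. At stage $l$ put $r_l=\lceil(2g_l)^\delta\rceil$, so that $r_l\ge2$ and $r_l^{3C}=O(g_l)$.

If $m_l\le r_l^3$, apply Lemma \ref{lem-wide} to $\Val(m_l,g_l)$ and stop. Otherwise apply Lemma \ref{lem-paging} with $r=r_l$, use Lemma \ref{lem-wide} for the local constraints, and pass the coarse constraint $\Val(m_{l+1},g_{l+1})$ to the next stage. In both cases the stage has size $O(m_lg_l)$ and degree $O(r_l^3)$.

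If stage $l$ is not the last, then $m_l>r_l^3$, and so
\[
m_{l+1}g_{l+1}\le\Bigl(\frac{m_l}{r_l^2}+1\Bigr)(r_l+1)\,r_lg_l\le\Bigl(1+\frac1{r_l}\Bigr)^2m_lg_l .
\]
Since $g_l\ge2^l$, we have $r_l\ge2^{\delta l}$, so the product of these factors is bounded. Hence $m_lg_l=O(L)$ at every stage, and the degree is $O(L^{3\delta})$. Finally $2g_{l+1}\ge(2g_l)^{1+\delta}$, which gives $(2g)^{(1+\delta)^l}\le 2g_l=O(L)$. The number of stages is therefore $O(1+\log(\log2L/\log2g))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
Apply Proposition \ref{prop-unweighted}, with $g=1$, to each history in Lemma \ref{lem-machine}. This gives an unweighted system of size $O(T\log\log T)$ and degree $O(T^\eps)$ that defines the set of accepted inputs. Convert it to an undirected graph as in Sections \ref{sec-conversion} and \ref{sec-explanation}, and delete the edge that would make the constant \emph{true} false. The result is the blank instance $G$. The edges $e_{i,1}$ and $e_{i,0}$ come from the first arcs in the chains of $x_i$ and $\neg x_i$. Theorem \ref{thm-conversion} gives the required property, and every step of the construction takes polynomial time.
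\end{proof}

\section{Recovering the computation from a Hamiltonian cycle}\label{sec-recover}

Suppose that a Hamiltonian cycle of $G(x)$ of weight at most $0$ has been found. For each variable $z$, the arc by which the cycle leaves $s_z$ gives the value of $z$. No part of the system can have negative weight, so every part has weight $0$ and all of the constraints hold. In particular, the variables that record the transitions in Lemma \ref{lem-machine} spell out an accepting computation, including everything that $M$ guessed. The same procedure applies to the weighted instances constructed next.

\section{Reducing the size of the instances}\label{sec-reducing}

With weights available, $c(i,j)$ can be placed directly on an edge, and the pages no longer need to be wide. The system must then know the extreme value $F$. Adding up its terms one at a time would take about $m\log m$ steps, so we first show how to find it in linear time.

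Let $B_m$ be the set of pairs consisting of a balanced shape of length $m$ and its value $F$, written with $\lfloor3\log m\rfloor+1$ bits.

\begin{lemma}\label{lem-value}
There is a nondeterministic multitape Turing machine that accepts every member of $B_m$ within $O(m)$ steps, for every $m$, and accepts no other pair.
\end{lemma}

\begin{proof}
The machine works with lists of instructions that act on two registers $(s,f)$. The instruction $A(x,y)$, where $x\ge1$ and $0\le y\le x^3$, adds $x$ to $s$ and $y$ to $f$. It has \emph{mass} $x$. The instruction $Q$ adds $s^2$ to $f$ and has mass $1$. Numbers are written in binary.

\emph{Evaluating a list.} We claim that a list with masses $x_1,\dots,x_p$ can be evaluated from $(0,0)$ in time $O(X)$, where $X=\sum x_i^{1/2}$. A sublist of total mass $\mu$ acts as
\[
(s,f)\mapsto(s+\xi,\ f+\alpha s^2+\beta s+\gamma),
\]
with nonnegative integer coefficients at most $2\mu^3$. Two such maps of combined mass $\mu$ can be composed by schoolbook arithmetic in time $O(\log^2 2\mu)=O(\mu^{1/4})$. Sweep along the list, composing neighbours in pairs, and repeat until one map remains. Sweep $d$ produces at most $3p/2^d$ maps, and their masses $\mu_j$ satisfy $\sum_j\mu_j^{1/2}\le X$. By the Cauchy--Schwarz inequality and $p\le X$,
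\[
\sum_j\mu_j^{1/4}\le\sqrt{3pX/2^d}\le X\sqrt{3/2^d}.
\]
Summing over $d$ proves the claim.

\emph{The algorithm.} The pairs of partners form a forest under nesting. For a pair $v=(i,j)$, let $\ell(v)=j-i+1$, and let $F(v)$ be the sum of $\ell^2$ over $v$ and its descendants. Thus $F(v)\le\ell(v)^3$. The machine reads the shape from left to right. It keeps one stack of pending items and a second stack of instruction lists.
\begin{enumerate}
\item At an idle slot, put $A(1,0)$ on the first stack.
\item At a push, put a marker and then $A(2,0)$ on the first stack.
\item At a pop, which closes a pair $v$, remove the top marker and the items above it. These items are instructions and \emph{flags}, the latter created in step 4. Reject if there is no marker or more than one flag. If there is no flag, start a new list on the second stack. Append the removed instructions, followed by $Q$, to the top list.
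\item Then guess whether $v$ is \emph{heavy} or \emph{light}. If it is heavy, put a flag on the first stack. If it is light, remove the top list, evaluate it to obtain $(s,f)$, and put $A(s,f)$ on the first stack.
\end{enumerate}
At the end, reject if a marker or flag remains. Otherwise evaluate the first stack as a list, and accept if the resulting $f$ is the claimed value.

Between slots, the lists on the second stack correspond, in order, to the flags on the first. By induction, at the end of step 3 the top list evaluates to $(\ell(v),F(v))$. Indeed, the list already present accounts for the heavy child of $v$, if there is one. The appended instructions account for the two ends of $v$, its light children and the idle slots directly inside it, and then $Q$ adds $\ell(v)^2$. So every accepting run has found the true value of $F$, whatever was guessed. An unbalanced shape is always rejected.

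\emph{Running time.} Consider the run in which one longest child of each pair with children is heavy, and all other pairs are light. Every instruction is created once, moved a bounded number of times, and evaluated in one list. So the time is
\[
O\Bigl(m+\sum_{v\text{ light}}\ell(v)^{1/2}\Bigr).
\]
If a light pair $v$ lies strictly inside a pair $u$, then $u$ also contains a sibling of $v$ at least as long as $v$, and so $\ell(u)>2\ell(v)$. Hence the light pairs with $2^d\le\ell(v)<2^{d+1}$ occupy disjoint intervals, and there are at most $m/2^d$ of them. The sum is at most $\sum_{d\ge0}(m/2^d)2^{(d+1)/2}=O(m)$.
\end{proof}

By Lemmas \ref{lem-machine} and \ref{lem-value}, there is an absolute constant $b\ge1$, an integer, such that
\begin{equation}\label{eq-B}
B_m\text{ decomposes into a circuit of size }O(m)\text{ and at most }b\text{ constraints }\Val(bm,1).
\end{equation}

\begin{lemma}\label{lem-weighted}
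If $B_m$ is defined by a system of size $s$ and largest weight $W$, then $\Val(m,g)$ is defined by a system of size $s+O(mg)$ and largest weight at most $(gm^3+1)(W+1)$.
\end{lemma}

\begin{proof}
Apply the given system to the shape of the history and a guessed number $f$, and multiply its weights by $gm^3+1$. Then add two new parts.
\begin{itemize}
\item For each binary digit $f_d$ of $f$, add an isolated edge of weight $g2^d$ with both ends labelled $f_d$. These edges contribute $gf$ to a solution.
\item Add two vertices $(i,h,\beta)$, one on each side, for each slot $i$, position $1\le h\le g$ and bit $\beta$. The left one is active when slot $i$ is a push whose page has $\beta$ in position $h$. The right one is active when slot $i$ is a pop with that property. For $i<j$, join $(i,h,\beta)$ on the left to $(j,h,\beta)$ on the right by an edge of weight $-c(i,j)$.
\end{itemize}
The labels are computed by a circuit of size $O(mg)$.

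In any solution the new parts have total weight at least $-gm^3$. If the old part has nonzero weight, that weight is at least $gm^3+1$, so the total is positive. Otherwise the shape is balanced and $f=F$. By Lemma \ref{lem-nest} the total is then nonnegative, and it is zero exactly when every matching edge in the last part joins partners. Such a matching exists if and only if partners hold equal pages.
\end{proof}

The point is that the system for $B_m$ sees only the shape, which is smaller than the history by a factor of about $g$. A constant width is therefore enough to make a recursion converge.

\begin{proposition}\label{prop-linear}
For each fixed $\eps>0$, the set $\Val(L,1)$ is defined by a system of size $O(L)$ whose degree and largest weight are $O(L^\eps)$.
\end{proposition}

\begin{proof}
We may assume that $\eps\le1$. For bounded $L$ a circuit suffices. We use Lemma \ref{lem-paging} three times, with different values of $r$. When $L\ge r^2$, it produces local constraints of total length $O(L)$ and a coarse constraint $\Val(m,r)$ with $m\le3L/r$.

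\emph{Step 1: linear size.} Take $r=6b^2$. For $L<r^2$ use a circuit. Otherwise the local constraints have constant size, and we use circuits for them too. For the coarse constraint use Lemma \ref{lem-weighted} and \eqref{eq-B}, and construct the systems for $\Val(bm,1)$ recursively. The resulting size $\sigma(L)$ satisfies
\[
\sigma(L)\le KL+b\,\sigma(bm),\qquad bm\le\frac{L}{2b},
\]
where $K$ is a constant, chosen so that also $\sigma(L)\le KL$ for $L<r^2$. By induction, $\sigma(L)\le2KL$. The recursion has depth $O(\log L)$, and each level multiplies the weights by a polynomial in $L$. So the largest weight is $2^{O(\log^2L)}$.

\emph{Step 2: polynomial weights.} Take $r=\lceil\log L\rceil$. Use Step 1 for the local constraints. These have total size $O(L)$ and largest weight $2^{O((\log\log L)^2)}=O(L)$. Here $m=O(L/\log L)$, so \eqref{eq-B} and Proposition \ref{prop-unweighted} give an unweighted system for $B_m$ of size $O(L)$. Lemma \ref{lem-weighted} then handles the coarse constraint. The whole system has size $O(L)$ and largest weight $O(L^3)$, and its degree is at most its size.

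\emph{Step 3: small weights and degree.} Take $r=\lceil L^{\eps/6}\rceil$. Use Step 2 for the local constraints. These have total size $O(L)$, degree $O(r^2)$ and largest weight $O(r^6)=O(L^\eps)$. The coarse constraint has $mr=O(L)$ and width at least $L^{\eps/6}$. Proposition \ref{prop-unweighted} defines it by an unweighted system of size $O(L)$ and degree $O(L^\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
Repeat the proof of part (a), using Proposition \ref{prop-linear} in place of Proposition \ref{prop-unweighted}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-tsp}]
Let $G(x)$ be the graph from part (b), with $\nu$ vertices and weights in $[-W,W]$, where $1\le W=O(T^\eps)$. Give every non-edge the weight $\nu W+1$, so that a tour using a non-edge has positive weight. Now add $\Delta=(\nu+2)W+1$ to all weights. The resulting distances lie between $(\nu+1)W+1$ and twice that number, so they satisfy the triangle inequality. There is a tour of length at most $\nu\Delta$ exactly when $G(x)$ has a Hamiltonian cycle of weight at most $0$.
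\end{proof}

\section{A limit on further reduction}\label{sec-lower}

Consider any weighted graph $G$ in which each edge is either permanent or labelled by one literal $x_i$ or $\neg x_i$. A literal may label any number of edges. Let $G(x)$ be obtained by deleting the edges whose labels are false. The instances of Theorem \ref{thm-main} have this form. The language of words $yy$, with $y$ a binary word, is accepted in linear time, so the next theorem shows that $O(T)$ cannot be replaced by $o(T)$ in part (b).

\begin{theorem}
Let $n$ be even and let $K$ be a real number. Suppose that, for $x\in\{0,1\}^n$, the graph $G(x)$ has a Hamiltonian cycle of weight at most $K$ if and only if $x$ has the form $yy$. Then $G$ has more than $n/6$ vertices.
\end{theorem}

\begin{proof}
Let $G$ have $\nu$ vertices. For each $y\in\{0,1\}^{n/2}$ choose a Hamiltonian cycle of weight at most $K$ in $G(yy)$. Let $J_y$ consist of its edges that are labelled by a literal from the second half of $x$, and let $I_y$ consist of its other edges. There are at most $3^\nu$ possibilities for the vector of vertex degrees of $I_y$. So some set $Y$ of at least $2^{n/2}/3^\nu$ words has the same vector. For all $y,z\in Y$, the set $I_y\cup J_z$ is then a spanning $2$-regular subgraph of $G(yz)$.

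Order $Y$ by nondecreasing weight of $I_y$. If $y$ precedes $z$, then $I_y\cup J_z$ has weight at most $K$, so it cannot be connected. Hence the matrix with entry $1$ when $I_y\cup J_z$ is connected, and $0$ otherwise, is triangular with ones on the diagonal. It has rank $|Y|$ over $\mathbb F_2$.

Fix a vertex, and count the vertex sets $Z$ containing it such that no edge of $I_y\cup J_z$ leaves $Z$. If there are $k$ components the count is $2^{k-1}$, which is odd exactly when $k=1$. For each $Z$, the condition is a condition on $y$ together with a condition on $z$. So the matrix is a sum over $\mathbb F_2$ of $2^{\nu-1}$ matrices of rank at most one. Therefore $2^{n/2}\le6^\nu$, and $\nu>n/6$.
\end{proof}

The theorem covers unweighted graphs too, where it differs from Theorem \ref{thm-main}(a) by a factor of $\log\log T$. We do not know whether that factor can be removed.

\end{document}
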